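# THE PRICE OF LEARNING FROM HINDSIGHT-OPTIMAL DECISIONS UNDER LOG-CONCAVE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The discretization framework of Cristian and Perakis trains classifiers on labels that depend on a realized cost only through the decision that was optimal for it in hindsight. We ask how much regret this loss of information forces, however the labels are used. For linear optimization in dimension $d$ with unknown symmetric log-concave costs, the answer is a factor $\Theta(d)$ over the best decision under the true distribution. Without symmetry the factor lies between $d$ and $O(d\log(d+1))$. The upper bounds are attained by a weighted average of hindsight-optimal decisions, with weights obtained from a volume maximization. The guarantee has no additive term, and for symmetric costs it holds at all robustness thresholds at once. We also find two exact thresholds. A finite factor is attainable for every uniform prediction error below $1/(d+1)$, but not at that value. It is attainable from $d+2$ sampled decisions, but not from $d+1$.

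## 1 INTRODUCTION

Once an uncertain cost has been observed, it is often easy to compute what one should have done. For example, a dispatcher can find yesterday's fastest route. Such hindsight-optimal decisions are convenient training targets. However, they record only which decision won, and not by how much.

Cristian & Perakis (2024) build a robust decision method on these targets. Each past cost vector defines a set of near-optimal decisions. A classifier predicts whether the next hindsight-optimal decision will fall in that set, and a second optimization problem combines the predictions. Even perfect classifiers therefore reveal only the conditional distribution of the hindsight-optimal decision. We ask how good a decision *any* method can extract from that distribution. Our contributions are as follows.

1) **The optimal price of hindsight labels:** We give a rule whose expected regret is at most $O(d)$ times the optimum, for every convex feasible region and every symmetric log-concave cost distribution. No rule achieves a factor below $d$. For general log-concave costs, the same rule loses at most one additional logarithm.

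2) **Robustness to prediction error and to risk:** The factor remains $O(d)$ when all label probabilities are predicted within $0.99/(d+1)$, and no finite factor is possible at error $1/(d+1)$. For symmetric costs, one decision is competitive for the minimum-violation objective at every threshold.

3) **The exact number of samples needed:** A linear program on $d+2$ hindsight-optimal decisions achieves a finite factor, and no rule does so with fewer. With $2d+2$ samples its factor is $O(d^2)$.

## 2 RELATED WORK

**Learning from hindsight:** Scenario-optimal decisions can be poor under uncertainty (Wallace, 2000). They are nevertheless used for voting (Bent & Van Hentenryck, 2004) and imitation (Baty et al., 2024). Mercier & Van Hentenryck (2007) and Sinclair et al. (2023) prove additive bounds for methods that also observe hindsight *values*. The closest guarantee to ours is Theorem 4.1 of Cristian & Perakis (2024). It treats bi-Lipschitz and quantile objectives and has additive error terms. A linear objective in dimension $d\ge2$ belongs to neither class.

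**Decisions from choice data:** Choice probabilities identify mean utilities when the noise distribution is known (Hotz & Miller, 1993). Here the noise is unknown and may be arbitrarily correlated. Our criterion is modeled on distortion in voting (Procaccia & Rosenschein, 2006), with regret in place of welfare.

**Geometric tools:** Our weights adapt the scatter estimators of Kent & Tyler (1991), with the determinant replaced by the volume of a Macbeath region. Lemma A.2 is a multiscale version of Pajor's mixed-volume minoration, as presented by Liu (2022). Its proof follows the idea of Talagrand's (1987) majorizing measure lower bound. See Pathak & Zhivotovskiy (2026) for a related use of Liu's rate-distortion integral. Section 5 adapts the classical argument for centerpoints and Radon points (Clarkson et al., 1996).

## 3 THE FRAMEWORK

Let $\mathcal P\subset\mathbb R^d$ be compact and convex with nonempty interior, and write $n=d+1$. A decision $w\in\mathcal P$ costs $\nu^Tw$, and $w^*(\nu)$ is any measurable choice of minimizer. The regret and the near-optimal sets are

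$$R_\nu(w)=\nu^T(w-w^*(\nu)),\qquad H^\epsilon_\nu=\{w\in\mathcal P:R_\nu(w)\le\epsilon\}.$$

Given features $x$, the cost has distribution $D_x$. Our upper bounds hold separately for each $x$, so we drop the subscript. Write

$$m=\mathbb E\nu,\qquad \mathrm{OPT}=\min_{w\in\mathcal P}\mathbb E R_\nu(w),\qquad W=w^*(\nu),$$

and let $\mu$ be the distribution of $W$. Below, $C$ denotes absolute constants.

**Assumption 3.1** *The distribution $D$ is log-concave: $D(tA+(1-t)B)\ge D(A)^tD(B)^{1-t}$ for compact $A,B$ and $0<t<1$.*

This includes Gaussians, products of exponentials, uniform distributions on convex sets, and their affine images. We call $D$ *symmetric* if $\nu-m$ and $m-\nu$ have the same distribution.

The classifiers of Cristian & Perakis estimate the numbers $\mu(H^\epsilon_\nu)$. We represent the estimates by a probability measure $\hat\mu$ on $\mathcal P$, with error

$$\Delta=\sup_{\nu\in\mathbb R^d}|\hat\mu(H^\epsilon_\nu)-\mu(H^\epsilon_\nu)|.$$

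For any fixed $\epsilon>0$, rescaling $\nu$ shows that $\Delta$ equals the largest error over closed halfspaces.

**Definition 1 (price)** *A rule maps $\mathcal P$ and its data, here $\hat\mu$, to a decision $\hat w$. Its price on a class of distributions is the least $\alpha$ such that $\mathbb ER_\nu(\hat w)\le\alpha\,\mathrm{OPT}$ throughout the class.*

Expected regret is affine in $w$, so a randomized decision can be replaced by its mean.

**Overview** Rare decisions must be discounted, since a decision that wins with small probability can be very expensive on average. The discount must also reflect the geometry of $\mathcal P$. We choose it so that rare, expensive decisions can involve only a few dimensions of the cost vector.

**Algorithm** Identify affine functions on $\mathbb R^d$ with points of $\mathbb R^n$. Fix a tolerance $\delta\in(0,1]$ and put $\kappa=1+\delta$.

(i) For an affine function $S>0$ on $\mathcal P$, define the symmetric convex body
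$$I_S=\{f\text{ affine}:|f|\le S\text{ on }\mathcal P\}.$$

(ii) For $\eta>0$, choose such an $S$ maximizing
$$J(S)=\log\operatorname{vol}(I_S)-\kappa n\int\log(1+S)\,d\hat\mu-\eta\max_{\mathcal P}S.$$

(iii) Set $\omega=1/(1+S)$ and
$$\hat w_\eta=\frac{\int w\,\omega(w)\,d\hat\mu(w)}{\int\omega\,d\hat\mu}.$$

(iv) Return any limit point $\hat w$ of $\hat w_\eta$ as $\eta\downarrow0$.

For example, let $\mathcal P$ be a simplex and let $\hat\mu_i$ be the predicted probability of vertex $i$. Then $I_S$ is a box, and $\hat w_i$ is proportional to $(\hat\mu_i-1/(\kappa n))_+$.

## 4 REGRET BOUNDS AND THEIR INTERPRETATION

A *gauge* is a finite, nonnegative, convex, positively homogeneous function. Let $L$ be the least number at least $1$ such that $\mathbb E\psi(m-\nu)\le L\,\mathbb E\psi(\nu-m)$ for every gauge $\psi$.

**Theorem 4.1** *Under Assumption 3.1, if $\Delta\le(1-\delta)/(d+1)$, then the algorithm satisfies*

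$$\mathbb ER_\nu(\hat w)\le C\delta^{-5}Ld\cdot\mathrm{OPT}.$$

*Here $L=1$ for symmetric distributions, and $L\le C\log(d+1)$ in general.*

The last bound comes from a known comparison. If $\xi$ is log-concave in $\mathbb R^d$ with mean zero and identity covariance, and $\gamma$ is standard Gaussian, then every gauge satisfies

$$Q^{-1}\mathbb E\psi(\gamma)\le\mathbb E\psi(\xi)\le Q\,\mathbb E\psi(\gamma).$$

Bizeul & Klartag (2025, Theorem 1.5), building on Eldan and Lehec, give $Q=C\log(d+1)$. Bizeul (2026, Theorem 1.2) improves this to $Q=C\sqrt{\log(d+1)}$. Normalizing $D$ on its affine hull and using the symmetry of $\gamma$ gives $L\le Q^2$. The rest of the proof is in Appendix A and does not use this comparison.

**Theorem 4.2** *Let $\mathcal P$ be a $d$-dimensional simplex, and consider symmetric log-concave costs.*

1. *Every rule has price at least $d$, even when $\hat\mu=\mu$. This remains true for regret averaged over contexts, even if the rule knows every $\mu_x$ and the pooled distribution of costs.*
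2. *If only $\Delta\le1/(d+1)$ is guaranteed, every rule has infinite price.*

The first part covers the information used by the discretization framework in the limit of unlimited data and perfect classifiers. The next result concerns its minimum-violation objective. Both proofs are in Appendix B.

**Corollary 4.3** *In Theorem 4.1, suppose that $D$ is symmetric. There is $\alpha\le C\delta^{-5}d$ such that, simultaneously for all $\phi\ge0$,*

$$\mathbb E\,(R_\nu(\hat w)-\alpha\phi)_+\le\alpha\min_{w\in\mathcal P}\mathbb E\,(R_\nu(w)-\phi)_+.$$

The following examples, all on $\mathcal P=[0,1]$, explain the choice of rule and the assumptions.

**The unweighted mean.** Let $\nu$ be uniform on $[-p,1-p]$, with $p<1/2$. Then $\mathbb ER_\nu(w)=p^2/2+(1/2-p)w$ and $\mathbb EW=p$. Letting $p\to0$ shows that the rule $\hat w=\mathbb EW$ has infinite price.

**The original decision step.** With unlimited data, perfect classifiers and $\phi=0$, the rule of Cristian & Perakis minimizes $\mathbb E_{\nu'}[\mu_x(H^\epsilon_{\nu'})R_{\nu'}(w)]$, where $\nu'$ has the pooled distribution. Add to the previous example a second, equally likely context in which $\nu=-2/p$. In the first context, this objective has slope at most $\frac12-\frac12\cdot p\cdot\frac2p<0$. The rule therefore selects $w=1$, and its price is infinite for every $\epsilon$.

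**The role of log-concavity.** Let $\nu$ be uniform on $\{1,-\sigma\}$ or on $\{-1,\sigma\}$, with $0<\sigma<1$. Both give the same $\mu$ and $\mathrm{OPT}=\sigma/2$. Every decision has expected regret at least $1/4$ in one case, so no finite price is possible for unrestricted distributions.

**The role of symmetry in Corollary 4.3.** Let $\nu=\pm(Z-\log2)$ with $Z$ standard exponential. Both signs give the same $\mu$. In each case one endpoint has regret at most $\log2$, and every other decision has unbounded regret. These endpoints differ, so no $\alpha$ works for both signs.

## 5 DECISIONS FROM FEW SAMPLES

Suppose we observe independent samples $W_1,\dots,W_N$ from $\mu$. By the Vapnik–Chervonenkis bound for halfspaces, their empirical measure has $\Delta\le1/(2n)$ with probability $1-\beta$ once $N\ge Cd^2(d+\log(1/\beta))$. Theorem 4.1 then applies.

A simpler rule needs fewer samples, at the cost of a larger factor. For $N\ge d+2$, define

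$$K_i=\Big\{\sum_j\lambda_jW_j:\ \lambda_i=0,\ \ 0\le\lambda_j\le\frac1{N-n},\ \ \sum_j\lambda_j=1\Big\}.$$

Any $n$ of these sets contain the average of the remaining $N-n$ samples. By Helly's theorem all $N$ sets intersect. Let $\tilde w$ be the lexicographically smallest common point, which can be found by linear programming.

**Theorem 5.1** *Under Assumption 3.1, with expectation also over the sample,*

$$\mathbb ER_\nu(\tilde w)\le\Big(1+\frac{2dN(N-1)}{N-d-1}\Big)\mathrm{OPT}.$$

*For $N=2d+2$ the factor is $1+4d(2d+1)$. If $N\le d+1$, every rule that sees only $\mathcal P$ and the sample has infinite price on the simplex, even for symmetric log-concave costs.*

The proof is in Appendix C.

## 6 CONCLUSIONS

Hindsight labels cost a factor $\Theta(d)$ for symmetric log-concave costs, and the prediction accuracy and sample size needed for a finite factor have exact thresholds. Two questions remain. We do not know whether the logarithm for asymmetric costs can be removed. We also do not know whether the factor $O(d)$ can be attained in polynomial time, since we give no running-time bound for maximizing $J$.

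## A PROOF OF THEOREM 4.1

We use the following standard facts. Log-concavity is preserved by affine maps and by conditioning on convex sets. A real log-concave variable $Z$ satisfies $(\mathbb EZ^2)^{1/2}\le C_0\,\mathbb E|Z|$ for an absolute constant $C_0$ (Borell, 1974).

### A.1 Properties of the weights

**Lemma A.1** *The function $J$ has a maximizer $S$. For any affine $T>0$ on $\mathcal P$, put*

$$\tau=\kappa n\int\omega T\,d\hat\mu+\eta\max_{\mathcal P}T.$$

*Then:*

*(a)* $\int\omega\,d\hat\mu\ge\delta/\kappa$.

*(b)* $\log\big(\operatorname{vol}(I_S+tI_T)/\operatorname{vol}(I_S)\big)\le t\tau$ *for all $t>0$.*

*(c)* $T\le\tau S$ *on $\mathcal P$.*

**Proof:** The function $J$ is continuous, because $I_S$ is monotone and homogeneous in $S$. An element of $I_S$ has gradient of norm $O_{\mathcal P}(\max S)$, and its absolute value at a minimizer of $S$ is at most $\min S$. Hence $\operatorname{vol}(I_S)=O_{\mathcal P}((\max S)^d\min S)$. The superlevel sets of $J$ are therefore compact, and a maximizer exists.

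For (a), divide $J((1-t)S)-J(S)\le0$ by $t$ and let $t\downarrow0$. This gives $\kappa n\int S\omega\,d\hat\mu\le n$. Now use $S\omega=1-\omega$.

For (b), combine $I_S+tI_T\subset I_{S+tT}$ with $J(S+tT)\le J(S)$ and $\log(1+t\omega T)\le t\omega T$.

For (c), let $\lambda=\max_{\mathcal P}T/S$. Every chord of $I_S$ parallel to $T$ has length at most $2/\lambda$, measured in units of $T$. Adding the segment $[-tT,tT]\subset tI_T$ lengthens each chord by $2t$. Thus $\log(1+t\lambda)\le t\tau$ by (b). Let $t\downarrow0$. ∎

### A.2 From volume growth to entropy

Bounding the entropy at each scale separately would lose a factor $\log d$. The next lemma controls all scales together.

**Lemma A.2** *Let $I\subset\mathbb R^n$ be an origin-symmetric convex body. Let $K$ be compact and convex, and suppose that*

$$\log\frac{\operatorname{vol}(I+tK)}{\operatorname{vol}(I)}\le t\theta\qquad\text{for all }t>0.$$

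*For a probability measure $\rho$ on $K$, put $h(y)=-\int\log\rho(f+yI)\,d\rho(f)$. Then $\int_0^\infty h(y)\,dy\le23\,\theta$.*

**Proof:** Partitioning $K$ into sets of $I$-diameter at most $y$ shows that $h(y)=O(\log(1/y))$ near zero. Also $h(y)=0$ for large $y$, so $h$ is integrable.

For nonempty compact convex $A\subset K$, define

$$\Gamma_y(A)=y\log\frac{\operatorname{vol}(A+yI)}{\operatorname{vol}(yI)}\in[0,\theta].$$

By Brunn–Minkowski, $t\mapsto\log\operatorname{vol}(I+tA)$ is concave, so $\Gamma_y(A)$ is nondecreasing in $y$. Put

$$K(f,s)=K\cap(f+sI),\qquad u(y)=\int\Gamma_y(K(f,17y))\,d\rho(f).$$

We claim that

$$u(y)\ge u(y/17)+y\,[h(4y)-h(8y)].\tag{1}$$

Let $Q_b=K(b,y)+yI$. If $z\in Q_b$, then $b\in z+2yI\subset b+4yI$. Consequently, for every $z$,

$$\int\frac{\mathbf 1[z\in Q_b]}{\rho(b+4yI)}\,d\rho(b)\le1.$$

Moreover, $Q_b\subset K(f,17y)+yI$ whenever $b\in f+16yI$. Integrating over $z$ gives

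$$\operatorname{vol}(K(f,17y)+yI)\ge\int_{f+16yI}\frac{\operatorname{vol}(Q_b)}{\rho(b+4yI)}\,d\rho(b).\tag{2}$$

Draw $f$ from $\rho$, and draw $c$ from $\rho$ conditioned on $f+8yI$. Then draw $b$ as a conditionally independent copy of $f$ given $c$. Thus $b\sim\rho$ and $b\in f+16yI$. By data processing, the mutual informations satisfy

$$\mathrm{MI}(f;b)\le\mathrm{MI}(f;c)\le\mathbb E\,\mathrm{KL}(P_{c|f}\,\|\,\rho)=h(8y).$$

For positive $g$, Jensen's inequality gives

$$\log\int_{f+16yI}g\,d\rho\ge\mathbb E[\log g(b)\mid f]-\mathrm{KL}(P_{b|f}\,\|\,\rho).$$

Apply this to (2), divided by $\operatorname{vol}(yI)$, and average over $f$. We obtain

$$u(y)\ge\mathbb E\,\Gamma_y(K(b,y))+y\,h(4y)-y\,h(8y).$$

Since $\Gamma_y\ge\Gamma_{y/17}$, this proves (1).

Divide (1) by $y$ and integrate over $[y_1,y_2]$. The terms in $u$ telescope to at most $\theta\log17$. Letting $y_1\to0$ and $y_2\to\infty$ gives $(\frac14-\frac18)\int h\le\theta\log17$. Finally, $8\log17<23$. ∎

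### A.3 The regret bound

Let $w_0=w^*(m)$ and define

$$X(w)=m^T(w-w_0)\ge0,\qquad a(w)=(m-\nu)^T(w-w_0),\qquad R=R_\nu(w_0).$$

Then $a$ is a mean-zero log-concave random affine function, and

$$R=\max_{\mathcal P}(a-X)=a(W)-X(W)\ge0,\qquad \mathbb ER=\mathrm{OPT},\qquad\mathbb ER_\nu(w)=\mathrm{OPT}+X(w).$$

Fix any $r>\mathrm{OPT}$, put $T=X+r$, and take $\eta\le r/\max_{\mathcal P}T$. Let $\tau$ be as in Lemma A.1, and set $Y=\omega T$. That lemma gives

$$0\le Y\le\tau,\qquad\mathbb ER_\nu(\hat w_\eta)\le T(\hat w_\eta)\le\frac{\tau}{\delta n}.\tag{3}$$

It remains to bound $\tau$.

*Step 1: prediction error.* Each set $F_y=\{w\in\mathcal P:Y(w)\ge y\}$ is the intersection of $\mathcal P$ with the halfspace $T\ge y(1+S)$. Integrating over $0\le y\le\tau$ gives $\int Y\,d\hat\mu\le\mathbb EY(W)+\Delta\tau$. Since $\kappa n\Delta\le1-\delta^2$, the definition of $\tau$ implies

$$\delta^2\tau\le2n\,\mathbb EY(W)+r.\tag{4}$$

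*Step 2: small-ball probabilities.* Since $a\le X+R$, we have $\max_{\mathcal P}(a/T)\le1+R/r$, which has mean at most $2$. This maximum is a gauge of $m-\nu$. The definition of $L$ therefore gives

$$\mathbb E\max_{\mathcal P}\frac{|a|}{T}\le2+2L\le4L.$$

Let $K=BL\,I_T$ for an absolute constant $B\ge8$ to be chosen. Then $\mathbb P(a\notin K)\le4/B$. Let $\rho$ be the distribution of $a$ conditioned on $K$, and let $\bar a$ be its mean.

For each $w\in\mathcal P$, we have $\mathbb E|a(w)|=2\mathbb E\,a(w)_+\le2T(w)$. Borell's inequality and Cauchy–Schwarz give

$$|\bar a(w)|=\frac{|\mathbb E[a(w);\,a\notin K]|}{\mathbb P(a\in K)}\le\frac{8C_0}{\sqrt B}\,T(w).$$

Choose $B$ so that $|\bar a|\le T/8$ on $\mathcal P$.

By Lemma A.1(b), Lemma A.2 applies to $I_S$, $K$ and $\rho$ with $\theta=BL\tau$. Since $\rho$ is log-concave, $f\mapsto\log\rho(f+sI_S)$ is concave. Jensen's inequality gives $\rho(\bar a+sI_S)\ge e^{-h(s)}$. Thus the nonincreasing function $k(y)=1+h(y/8)$ satisfies

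$$\mathbb P\big(a\in\bar a+\tfrac y8I_S\big)\ge e^{-k(y)},\qquad\int_0^\tau k(y)\,dy\le CL\tau.\tag{5}$$

*Step 3: expensive decisions rarely win by a small margin.* Fix $y\ge2r$ with $F_y$ nonempty. On $F_y$ we have $X\ge T/2\ge y/2$ and $yS\le T$. Define the convex function of $\nu$

$$G=\max_{w\in F_y}\frac{a(w)}{X(w)}.$$

On the event in (5), we have $a\le T/8+yS/8\le X/2$ throughout $F_y$. Hence $\Phi(s)=\mathbb P(G\le s)$ satisfies $\Phi(1/2)\ge e^{-k(y)}$.

By Assumption 3.1, $\log\Phi$ is concave. It is also nonpositive, so it is continuous on $(1/2,\infty)$ and has slope at most $2k(y)$ on $[1,\infty)$. Therefore, for $s\ge0$,

$$\mathbb P(1\le G\le1+s)\le\log\Phi(1+s)-\log\Phi(1)\le2k(y)s.$$

If $W\in F_y$, then $G\ge a(W)/X(W)\ge1$. Also $G\le1+2R/y$, because $a\le X+R$. It follows that

$$\mathbb P(W\in F_y,\ R\le t)\le\frac{4k(y)\,t}{y}\qquad(t\ge0).\tag{6}$$

*Step 4: summing over scales.* Let $y_j=2^{j+1}r$ for those $j\ge0$ with $y_j\le\tau$. Let $A_j$ be the event $y_j\le Y(W)<2y_j$, and write $p_j=\mathbb P(A_j)$ and $k_j=k(y_j)$. By (6),

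$$\mathbb E[R;A_j]\ge\int_0^\infty\Big(p_j-\frac{4k_jt}{y_j}\Big)_+dt=\frac{p_j^2y_j}{8k_j}.$$

The events are disjoint, so $\sum_jp_j^2y_j/k_j\le8r$. Monotonicity of $k$ and (5) give $\sum_jy_jk_j\le2\int_0^\tau k\le CL\tau$. By Cauchy–Schwarz,

$$\mathbb EY(W)\le2r+2\sum_jy_jp_j\le2r+C\sqrt{Lr\tau}.$$

Substituting into (4) gives $\delta^2\tau\le5nr+Cn\sqrt{Lr\tau}$, and hence $\tau\le C\delta^{-4}Ln^2r$. By (3),

$$\mathbb ER_\nu(\hat w_\eta)\le C\delta^{-5}Lnr.$$

Let $\eta\downarrow0$ along a sequence defining $\hat w$, and then let $r\downarrow\mathrm{OPT}$. ∎

## B LOWER BOUNDS AND MINIMUM VIOLATION

**A family of hard distributions.** Represent the simplex as the convex hull of $e_1,\dots,e_n$. Fix $i$, $0<p\le1/n$ and $0<\sigma\le p/2$. Let the variables $Z_j$, $j\ne i$, be independent and uniform on $[-1,1]$, and put $c=\mathbb E\min_jZ_j$. Define $D_{i,p,\sigma}$ by taking $\nu_j=\sigma Z_j$ for $j\ne i$ and, independently, $\nu_i-\sigma c$ uniform on $[-p,1-p]$. This distribution is symmetric and log-concave.

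Vertex $i$ is optimal with probability $\mathbb E[p+\sigma(\min_jZ_j-c)]=p$. Each other vertex is optimal with probability $(1-p)/d\ge1/n$. As $\sigma\to0$, uniformly in $w$,

$$\mathbb ER_\nu(w)\to\frac{p^2}2+\Big(\frac12-p\Big)w_i,\qquad\mathrm{OPT}\to\frac{p^2}2.\tag{7}$$

**Proof of Theorem 4.2:** For part 1, take $p=1/n$. Then $\mu$ is uniform on the vertices for every $i$. For any decision, the average of $w_i$ over $i$ is $1/n$. By (7), the average ratio of regret to OPT tends to $1+(n-2)=d$.

For the contextual statement, take $n$ equally likely contexts and $n$ possible models. In model $s$, context $x$ has distribution $D_{x+s,\,1/n,\,\sigma}$, with indices modulo $n$. All models have the same $\mu_x$ and the same pooled cost distribution, so the rule acts identically in all of them. Averaging over $s$ and $x$ again gives the limiting ratio $d$. Some model attains at least this average.

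For part 2, give the rule the uniform measure $\hat\mu$ on the vertices. Its output has $\hat w_i\ge1/n$ for some $i$. Under $D_{i,p,\sigma}$, the total variation distance between $\hat\mu$ and $\mu$ is $1/n-p$, so $\Delta<1/n$. By (7), the ratio diverges as $\sigma\to0$ and then $p\to0$. ∎

**Proof of Corollary 4.3:** Let $\alpha_0\ge1$ be the factor in Theorem 4.1. Fix $w\in\mathcal P$ and put

$$V=R_\nu(w),\qquad Z=\nu^T(\hat w-w),\qquad z=\mathbb EZ.$$

Since $R_\nu(\hat w)=V+Z\ge0$, we have $-Z\le V$. Theorem 4.1 gives $z\le(\alpha_0-1)\mathbb EV$. By symmetry, $Z-2z$ has the same distribution as $-Z$. Moreover,

$$R_\nu(\hat w)\le V+(Z-2z)+2(\alpha_0-1)\mathbb EV.$$

For any convex nondecreasing $g$, convexity and Jensen's inequality now give

$$\mathbb E\,g\Big(\frac{R_\nu(\hat w)}{2\alpha_0}\Big)\le\frac{\mathbb Eg(V)+\mathbb Eg(-Z)+2(\alpha_0-1)g(\mathbb EV)}{2\alpha_0}\le\mathbb Eg(V).$$

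Take $g(t)=(t-\phi)_+$ and $\alpha=2\alpha_0$. ∎

## C PROOF OF THEOREM 5.1

We use $X$, $a$ and $R$ from Appendix A.3. If $D$ is a point mass, then $X(W)=0$ and the upper bound is immediate. Otherwise, $D$ has a log-concave density $f$ on its affine hull, of dimension $1\le\ell\le d$. Fradelizi (1997) proves that $\sup f\le e^\ell f(m)$.

Write $\nu=m+tu$, where $|u|=1$ and $t>0$. Given $u$, the radius has density $q(t)\propto t^{\ell-1}f(m+tu)$. Concavity of $\log f$ gives, almost everywhere on the support,

$$\frac{d}{dt}\log f(m+tu)\le\frac{\log f(m+tu)-\log f(m)}t\le\frac\ell t.$$

Thus $q(t)/t^{2\ell-1}$ is nonincreasing. It follows that $1\ge\int_0^tq\ge tq(t)/(2\ell)$, so $tq(t)\le2d$.

Put $U=\int_t^\infty q$, which is uniform on $[0,1]$. Along the ray, $R$ is convex and nonnegative, and it vanishes at $t=0$. At each point of differentiability, $tR'(t)=a(W)\ge X(W)$. Therefore

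$$\mathbb E[UX(W)\mid u]\le\int U(t)\,tR'(t)\,q(t)\,dt\le2d\int U(t)R'(t)\,dt=2d\,\mathbb E[R\mid u].$$

Hence $\mathbb E[UX(W)]\le2d\cdot\mathrm{OPT}$.

Let $U_j$ be the variable associated with sample $j$, and let $i$ minimize $U_i$. Since $\tilde w\in K_i$ and $X\ge0$,

$$X(\tilde w)\le\frac1{N-n}\sum_{j\ne i}X(W_j).$$

Conditional on the cost that generated sample $j$, the probability that $j\ne i$ is at most $(N-1)U_j$. Consequently,

$$\mathbb EX(\tilde w)\le\frac{N(N-1)}{N-n}\,\mathbb E[UX(W)]\le\frac{2dN(N-1)}{N-n}\,\mathrm{OPT}.$$

Adding OPT proves the upper bound.

Finally, suppose that $N\le n$ and $\mathcal P$ is the simplex. On the sample $(e_1,\dots,e_N)$, the rule's mean output gives weight at least $1/n$ to some vertex $i$. Under $D_{i,p,\sigma}$, this sample has probability at least $p\,n^{-N}$. Letting $\sigma\to0$ in (7), the price is at least

$$\frac{p\,n^{-N-1}(1/2-p)}{p^2/2},$$

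which diverges as $p\to0$. ∎
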